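\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\BP}{\mathbf{P}}
\newcommand{\Tr}{\mathfrak{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\one}{\mathrm{I}}
\newcommand{\two}{\mathrm{II}}
\newcommand{\SI}{\textup{\textsf{S3VML--I}}}
\newcommand{\SII}{\textup{\textsf{S3VML--II}}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\occ}{\operatorname{occ}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\seq}{\Rightarrow}

\begin{document}

\title{On Three-Valued Modal Logics: Completeness Transfer and the Limits of Schematic Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness Transfer for Three-Valued Modal Logics}
\institute{}
\maketitle

\begin{abstract}
Wang, Song and Tojo gave a deontic and an epistemic semantics for modal weak Kleene logic, with natural deduction systems that are strongly complete over all frames, and variants for S4. We extend both results to arbitrary axioms. From any set $\Sigma$ of modal formulae we build, for each semantics, a system that is sound and strongly complete for a non-empty class of frames exactly when the classical logic $\KK\oplus\Sigma$ is. The deontic system uses one new rule, independent of $\Sigma$, that has a syntactic side condition. Some rule of this non-schematic kind is unavoidable: for a class of frames defined by three Sahlqvist formulae, no finite set of schematic rules on single-conclusion sequents is sound and complete, even if the rules may discharge assumptions. Schematic rules do suffice for the transfer above S4, and they always suffice for the epistemic semantics. For Kripke complete logics, decidability, complexity and the finite model property transfer as well.

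\keywords{Three-valued logic \and Modal logic \and Weak Kleene logic \and Natural deduction \and Completeness \and Finite axiomatizability.}
\end{abstract}

\section{Introduction}\label{sec.intro}

Classical modal logic owes much of its usefulness to its flexibility. Whether time is taken to be linear, branching or dense, one keeps the same basic calculus and changes a few axioms, and a large body of theory tells us when the result is complete~\cite{Blackburn01,Chagrov97}. All of this presupposes that every statement is true or false. Weak Kleene logic drops that presupposition by admitting a third value $U$, which spreads from any part of a statement to the whole. It is natural to ask how much of the classical flexibility survives.

Modalities have been combined with a third value in several ways. Segerberg~\cite{Segerberg67} and Correia~\cite{Correia02} studied necessity over the weak Kleene tables, and Jaspars and Thijsse~\cite{Jaspars96} over the strong ones. Bonzio and Zamperlin~\cite{Bonzio24} axiomatized modal weak Kleene logics, including those of reflexive, transitive and Euclidean frames, and with Vergottini~\cite{Bonzio26} they developed the algebraic semantics. Their language has an external connective ``it is true that'', and so contains a copy of classical modal logic. For other many-valued semantics, Karniel and Kaminski~\cite{Karniel25} treat a list of standard frame classes, while Badia, Caicedo and Noguera~\cite{Badia22} transfer frame definability and complexity from the classical case by translation.

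Our starting point is the work of Wang, Song and Tojo~\cite{Wang22}, whose language has no external connective. Reading a three-valued valuation as a pair of two-valued ones, they arrive at a deontic Semantics~I and an epistemic Semantics~II. For each they extend Petrukhin's natural deduction rules~\cite{Petrukhin17} to a system that is sound and strongly complete over all frames, and they state a variant for S4. The modal clause of Semantics~I also appears in Nicolai and Stern~\cite{Nicolai21}, who give sequent calculi for all frames and for frames whose relation is the identity. We know of no general completeness theorem for Semantics~I. There are two obstacles. A classical proof may pass through formulae that the premises leave undefined. Moreover, the frames themselves may force a formula to be defined, and a calculus has to detect when they do.

We overcome both obstacles with one rule, which discharges excluded middle when the conclusion is a boxed letter. For every set $\Sigma$ of axioms, the resulting system is sound and strongly complete for a non-empty class of frames if and only if $\KK\oplus\Sigma$ is, and likewise for completeness with finitely many premises (Theorem~\ref{th.mainI}). The same holds for Semantics~II without the new rule (Theorem~\ref{th.mainII}). Unlike the rules of~\cite{Wang22}, our rule is not schematic, and our second main result shows that this cannot be helped. There is a class of frames, defined by three Sahlqvist formulae, for which no finite set of schematic rules on single-conclusion sequents is sound and complete under Semantics~I (Theorem~\ref{th.no}). For extensions of S4, on the other hand, schematic rules are enough (Theorem~\ref{th.S4}).

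Section~\ref{sec.pre} collects the preliminaries. Section~\ref{sec.caseI} proves the transfer theorem for Semantics~I, and Section~\ref{sec.schem} examines when its new rule can be avoided. Section~\ref{sec.caseII} deals with Semantics~II and draws consequences for both semantics. Section~\ref{sec.con} concludes.

\section{Three-Valued Modal Logic \& Auxiliary Two-Valued Completions}\label{sec.pre}

We recall the language and the two semantics of~\cite{Wang22}.

\begin{definition}[Language]
Fix a countably infinite set $\BP$ of letters. Formulae are given by
\[
A::=p\mid\neg A\mid A\land A\mid A\lor A\mid\Box A\qquad(p\in\BP).
\]
We write $A\to B$ for $\neg A\lor B$, $\Diamond A$ for $\neg\Box\neg A$, and $\delta A$ for $A\lor\neg A$. The set of letters of $A$ is $\var(A)$. The set $\occ(A)$ consists of the pairs $(p,n)$ such that some occurrence of $p$ in $A$ lies under exactly $n$ boxes. Both notations extend to sets of formulae by taking unions.
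\end{definition}

\begin{definition}[Three-Valued Kripke Model]
A frame is a pair $(S,R)$ with $S\neq\emptyset$ and $R\subseteq S\times S$. We write $R^n(s)$ for the set of worlds reached from $s$ by exactly $n$ steps. A model adds a valuation $V:S\times\BP\to\{T,U,F\}$. It is total if $V$ never takes the value $U$. It is persistent if $V(s,p)\neq U$ and $sRt$ imply $V(t,p)\neq U$.
\end{definition}

\begin{definition}[Semantics I and II]
The connectives $\neg,\land,\lor$ return $U$ if some argument is $U$, and behave classically otherwise. The value of $\Box A$ at $s$ is $U$ in the following case:
\begin{itemize}
\item Semantics I: $A$ has value $U$ at some $t\in R(s)$;
\item Semantics II, which admits only persistent models: $A$ has value $U$ at $s$.
\end{itemize}
Otherwise the value of $\Box A$ is $T$ if $A$ has value $T$ throughout $R(s)$, and $F$ if not. A formula is true at $s$ if its value is $T$, and defined at $s$ if its value is not $U$.
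\end{definition}

Thus $\delta A$ is true exactly where $A$ is defined. A set of formulae is true if all its members are. For a class $\CC$ of frames, $\Gamma\vDash^\CC_\one A$ means that under Semantics~I, in every model over $\CC$, $A$ is true wherever $\Gamma$ is. The relation $\vDash^\CC_\two$ is defined in the same way. On total models both semantics are classical, and we write $\vDash^\CC$ for consequence over total models. We omit $\CC$ when it is the class of all frames.

A \emph{completion} of $V$ is a total valuation that agrees with $V$ wherever $V$ is not $U$. The next lemma separates the classical value of a formula from its definedness. It spells out the four-valued perspective of~\cite{Song21,Wang22}, an idea that goes back to Herzberger~\cite{Herzberger73}.

\begin{lemma}[Decomposition]\label{lem.dec}
Let $s$ be a world of a model $(S,R,V)$.
\begin{enumerate}
\item Under Semantics I, $A$ is defined at $s$ iff $p$ is defined throughout $R^n(s)$ for every $(p,n)\in\occ(A)$.
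\item Under Semantics II, $A$ is defined at $s$ iff every $p\in\var(A)$ is defined at $s$.
\item Under either semantics, if $A$ is defined at $s$, then its value there is its classical value under any completion of $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items 1 and 2 follow from the clauses for $U$ by induction on $A$. Item~3 is another induction. Its modal step needs that if $\Box A$ is defined at $s$, then $A$ is defined throughout $R(s)$. This holds by definition in Semantics~I, and by item~2 and persistence in Semantics~II.\qed
\end{proof}

All these consequence relations are closed under substitution. Indeed, given a substitution $\sigma$, let $V^\sigma(s,p)$ be the value of $\sigma p$ at $s$ under $V$. Then $A$ has the same values under $V^\sigma$ as $\sigma A$ has under $V$. In Semantics~II, $V^\sigma$ is persistent by item~2.

We present natural deduction by \emph{sequents} $\Gamma\seq A$, where $\Gamma$ is a finite set. A sequent \emph{holds} in a model if $A$ is true at every world where $\Gamma$ is, and it is \emph{valid} over $\CC$ if it holds in all models over $\CC$. We write $A\Leftrightarrow B$ for the two sequents $A\seq B$ and $B\seq A$, and $\Box\Gamma$ for $\{\Box B\mid B\in\Gamma\}$.

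\begin{definition}[Proof Systems $\SI$ and $\SII$]\label{def.base}
Both systems have $A\seq A$, weakening, cut, the axiom schemes
\[
\begin{array}{c@{\qquad}c@{\qquad}c}
A,\neg A\seq B & A\Leftrightarrow\neg\neg A & A,B\seq A\land B\\
A\land B\seq A & A\land B\seq B & A\land B\seq A\lor B\\
A\land\neg B\seq A\lor B & \neg A\land B\seq A\lor B &
\end{array}
\]
\[
\neg(A\lor B)\Leftrightarrow\neg A\land\neg B\qquad\quad\neg(A\land B)\Leftrightarrow\neg A\lor\neg B,
\]
and the rule
\[
(\lor E)\quad\frac{\Gamma\seq A\lor B\quad\Gamma,A\land B\seq C\quad\Gamma,A\land\neg B\seq C\quad\Gamma,\neg A\land B\seq C}{\Gamma\seq C}.
\]
Their modal parts are as follows:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\SI: & \Box\delta A\Leftrightarrow\delta\Box A & (\Box I)\ \dfrac{\Gamma\seq A}{\Box\Gamma\seq\Box A}\\[3ex]
\SII: & \delta A\Leftrightarrow\delta\Box A,\quad\delta A\seq\Box\delta A & (\Box I_1)\ \dfrac{\Gamma\seq A}{\delta A,\Box\Gamma\seq\Box A}
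\end{array}
\]
\end{definition}

By inspection, the sequents that hold in a given model are closed under the rules of the corresponding system. In any system, $\Gamma\vdash A$ means that $\Gamma_0\seq A$ is derivable for some finite $\Gamma_0\subseteq\Gamma$. A system is \emph{sound} for $\CC$ if $\vdash$ is contained in the relevant consequence relation over $\CC$. It is \emph{strongly complete} if the converse inclusion holds, and \emph{finitely complete} if that inclusion holds for finite $\Gamma$. We use the main results of~\cite{Wang22} in the following form.

\begin{theorem}[Wang, Song and Tojo]\label{th.base}
$\SI$ and $\SII$ are sound and strongly complete for the class of all frames, under Semantics I and II respectively.
\end{theorem}

Finally, let $L=\KK\oplus\Sigma$ be the least normal modal logic containing a set $\Sigma$. We write $\Gamma\vdash_L A$ if $(\bigwedge\Gamma_0\to A)\in L$ for some finite $\Gamma_0\subseteq\Gamma$, an empty antecedent being dropped. Soundness and completeness of $L$ refer to $\vdash_L$ and $\vDash^\CC$, so finite completeness of $L$ is the usual weak completeness. A \emph{boxed axiom} is a formula $\Box^j\chi$, where $j\geq0$ and $\chi$ is a substitution instance of a member of $\Sigma$. We have:
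\begin{equation}\label{eq.boxed}
\text{if }\Gamma\vdash_L A,\text{ then }\Gamma\cup\Xi\vDash A\text{ for some finite set $\Xi$ of boxed axioms.}
\end{equation}
The reason is that the formulae which follow classically from such a set $\Xi$ include $\KK\cup\Sigma$, and are closed under modus ponens, substitution and necessitation.

\section{Completeness Transfer: Case I (Deontic)}\label{sec.caseI}

In this section we use Semantics~I, fix an arbitrary set $\Sigma$, and put $L=\KK\oplus\Sigma$. An axiom may be undefined even on a frame that validates it classically, so we assert it only under a guard. One further rule allows guards to be removed.

\begin{definition}[Proof System $\SI(\Sigma)$]
Add to $\SI$:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
(Ax) & \delta\chi\seq\chi & \chi\text{ a substitution instance of a member of }\Sigma,\\[1.5ex]
(EM) & \dfrac{\Gamma,\delta B\seq\Box^n q}{\Gamma[C/q]\seq\Box^n C} & q\text{ a letter},\ n\geq0.
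\end{array}
\]
Here $B$ and $C$ are arbitrary formulae, $[C/q]$ substitutes $C$ for $q$, and $q$ may occur in $\Gamma$ and $B$.
\end{definition}

For example, if $\Box q\to\Box\Box q$ is in $\Sigma$, then $(Ax)$ yields $\Box q,\delta(\Box q\to\Box\Box q)\seq\Box\Box q$, and $(EM)$ turns this into $\Box C\seq\Box\Box C$. The restriction on the conclusion matters, since otherwise $\delta p\seq\delta p$ would make $\delta p$ a theorem. In the rest of this section, $\vdash$ refers to $\SI(\Sigma)$.

\begin{theorem}[Soundness]\label{th.soundI}
If $L$ is sound for $\CC$, then so is $\SI(\Sigma)$.
\end{theorem}

\begin{proof}
The rules of $\SI$ preserve validity over $\CC$, and $(Ax)$ is valid by Lemma~\ref{lem.dec}(3). For $(EM)$, suppose that $\Gamma,\delta B\vDash^\CC_\one\Box^nq$, and let $\Gamma$ be true at $s$ under $V$ on a frame in $\CC$. Let $V^+$ be the completion that replaces every $U$ by $F$. Under $V^+$, both $\Gamma$ and $\delta B$ are true at $s$, so $q$ is true throughout $R^n(s)$. As $V^+$ assigns $T$ only where $V$ does, $\Box^nq$ is true at $s$ under $V$. Hence $\Gamma\vDash^\CC_\one\Box^nq$, and we conclude by substitution.\qed
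\end{proof}

Towards completeness, we record four facts that do not use $(EM)$:
\begin{align}
& A\vdash\Box^n\delta p && \text{if }(p,n)\in\occ(A),\label{eq.out}\\
& \{\Box^n\delta p\mid(p,n)\in\occ(A)\}\vdash\delta A,\label{eq.in}\\
& \Gamma,\delta A\vdash A && \text{if }\Gamma\vDash A,\label{eq.cl}\\
& \delta D\vdash D && \text{if $D$ is a boxed axiom.}\label{eq.ax}
\end{align}
The first three are valid over all frames by Lemma~\ref{lem.dec}, so Theorem~\ref{th.base} gives them. In the same way $\delta\Box^j\chi\vdash\Box^j\delta\chi$. Applying $(\Box I)$ $j$ times to $(Ax)$ gives $\Box^j\delta\chi\vdash\Box^j\chi$, and (\ref{eq.ax}) follows. Also, $(\lor E)$ permits \emph{proof by cases}: from $\Gamma\vdash\delta A$, $\Gamma,A\vdash C$ and $\Gamma,\neg A\vdash C$ we obtain $\Gamma\vdash C$.

\begin{lemma}[Simulation]\label{lem.sim}
Let $\Gamma$ be finite and $\Gamma\vdash_L A$. Then:
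\begin{enumerate}
\item $\Gamma,\delta B\vdash A$ for some formula $B$;
\item $\Gamma,\delta A\vdash A$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, take $\Xi$ as in (\ref{eq.boxed}), and let $B$ be the conjunction of $\Xi\cup\{A\}$. By (\ref{eq.out}) and (\ref{eq.in}), $\delta B$ yields $\delta A$ and $\delta D$ for every $D\in\Xi$. By (\ref{eq.ax}) it yields every member of $\Xi$. Since $\Gamma,\Xi,\delta A\vdash A$ by (\ref{eq.cl}), cut finishes the argument.

For item 2, choose a letter $q$ that occurs neither in $\Gamma$ nor in $A$. We have $\Gamma,\neg A\vdash_L q$, so item~1 gives $\Gamma,\neg A,\delta B\vdash q$ for some $B$. Rule $(EM)$ with $n=0$ and $C=A$ gives $\Gamma,\neg A\vdash A$. Now argue by cases on $A$.\qed
\end{proof}

It remains to derive $\delta A$ from $\Gamma$. For this purpose we express definedness as a classical consequence, using a spare letter.

\begin{lemma}[Reduction]\label{lem.redI}
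Let $q\notin\var(\Gamma\cup\{A\})$. Then $\Gamma\vDash^\CC_\one A$ iff both of the following hold:
\begin{enumerate}
\item $\Gamma\vDash^\CC A$;
\item $\Gamma\cup\{\Box^mq\mid(p,m)\in\occ(\Gamma)\}\vDash^\CC\Box^nq$ for each $(p,n)\in\occ(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\Gamma\vDash^\CC_\one A$. Item~1 is the special case of total models. Suppose that item~2 fails for $(p,n)$ at a world $s$ of a total model. Then $q$ is false at some $t\in R^n(s)$, and $t\notin R^m(s)$ whenever $(p,m)\in\occ(\Gamma)$. Change the value of $p$ at $t$ to $U$. By Lemma~\ref{lem.dec}, $\Gamma$ stays true at $s$ while $A$ becomes undefined, a contradiction.

Conversely, assume both items, and let $\Gamma$ be true at $s$ under $V$. Given $(p,n)\in\occ(A)$, take a completion of $V$ and reset $q$ to be true where $V$ defines $p$ and false elsewhere. The premises of item~2 are then true at $s$. Hence $V$ defines $p$ throughout $R^n(s)$. So $A$ is defined at $s$, and it is true by item~1 and Lemma~\ref{lem.dec}(3).\qed
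\end{proof}

\begin{theorem}[Completeness]\label{th.compI}
If $L$ is strongly (finitely) complete for $\CC$, then $\SI(\Sigma)$ is strongly (finitely) complete for $\CC$.
\end{theorem}

\begin{proof}
Let $\Gamma\vDash^\CC_\one A$. We may assume that some letter $q$ occurs neither in $\Gamma$ nor in $A$. Otherwise, rename the letters by an injection that misses $q$. This preserves consequence, and on the finitely many letters of the sequent finally derived it can be undone by a permutation of $\BP$. Permutations preserve derivability.

Fix $(p,n)\in\occ(A)$. By Lemma~\ref{lem.redI}(2) and completeness of $L$, there are finite sets $\Gamma_0\subseteq\Gamma$ and $M\subseteq\{m\mid(p,m)\in\occ(\Gamma)\}$ with
\[
\Gamma_0\cup\{\Box^mq\mid m\in M\}\vdash_L\Box^nq.
\]
Apply Lemma~\ref{lem.sim}(1), and then $(EM)$ with $C=\delta p$. Since $q$ does not occur in $\Gamma_0$, the result is
\[
\Gamma_0\cup\{\Box^m\delta p\mid m\in M\}\vdash\Box^n\delta p.
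\]
By (\ref{eq.out}), $\Gamma\vdash\Box^n\delta p$. As $(p,n)$ was arbitrary, (\ref{eq.in}) gives $\Gamma\vdash\delta A$.

By Lemma~\ref{lem.redI}(1), $\Gamma_1\vdash_LA$ for some finite $\Gamma_1\subseteq\Gamma$. Lemma~\ref{lem.sim}(2) and cut now give $\Gamma\vdash A$. When $\Gamma$ is finite, we have applied completeness of $L$ to finite sets only.\qed
\end{proof}

Together with their converses, these results give our first main theorem.

\begin{theorem}[Transfer, Semantics I]\label{th.mainI}
Let $\Sigma$ be any set of formulae and $\CC$ any non-empty class of frames. Then $\SI(\Sigma)$ is sound and strongly complete for $\CC$ iff $\KK\oplus\Sigma$ is. The same holds with finite completeness in place of strong completeness.
\end{theorem}

\begin{proof}
Theorems~\ref{th.soundI} and~\ref{th.compI} give one direction. Conversely, validity of $(Ax)$ on total models means that $\CC$ validates $\Sigma$, so $L$ is sound. If $\Gamma\vDash^\CC A$, then $\Gamma,\delta A\vDash^\CC_\one A$ by Lemma~\ref{lem.dec}(3), and hence $\Gamma,\delta A\vdash A$. The relation $\vdash_L$ is closed under every rule of $\SI(\Sigma)$, and $\delta A$ is a classical tautology. So $\Gamma\vdash_LA$.\qed
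\end{proof}

\begin{remark}
By Sahlqvist's theorem, a logic axiomatized by Sahlqvist formulae is sound and strongly complete for the frames that these formulae define~\cite{Blackburn01}. Theorem~\ref{th.mainI} therefore gives strongly complete systems for all combinations of seriality, reflexivity, symmetry, transitivity, Euclideanness, density and confluence. It also gives finitely complete systems for non-canonical logics such as $\mathsf{GL}$ and $\mathsf{Grz}$.
\end{remark}

\section{Limits of Schematic Rules: Case I (Deontic)}\label{sec.schem}

We keep to Semantics~I, and ask whether $(EM)$ could be replaced by rules without side conditions. The replacement may depend on the frame class.

\begin{definition}[Schematic Rule]\label{def.schem}
A scheme is built from formula variables by $\neg,\land,\lor,\Box$. A schematic rule has finitely many premises, possibly none, and one conclusion. Each of these has a scheme to the right of $\seq$. To the left it has a finite list of schemes and of expressions $\{\varphi(B)\mid B\in Z\}$, where $\varphi$ is a scheme and $Z$ is a set variable. An instance assigns arbitrary formulae to the formula variables and arbitrary finite sets of formulae to the set variables.
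\end{definition}

All rules in Definition~\ref{def.base} are schematic, including those that discharge or box assumptions. So is $(Ax)$, which contributes one rule for each member of $\Sigma$.

Let $\DD$ be the class of reflexive symmetric frames in which every world $x$ satisfies
\[
|R(x)|\leq3\quad\text{or}\quad|R^2(x)|\leq5.
\]
It is defined by the Sahlqvist formulae $\Box p\to p$, $p\to\Box\Diamond p$ and
\[
\bigwedge_{i=1}^{4}\Diamond p_i\land\bigwedge_{i=1}^{6}\Diamond^2q_i\ \to\bigvee_{1\leq i<j\leq4}\Diamond(p_i\land p_j)\ \lor\bigvee_{1\leq i<j\leq6}\Diamond^2(q_i\land q_j).
\]
So, by Theorem~\ref{th.mainI}, finitely many schematic rules together with $(EM)$ are sound and strongly complete for $\DD$.

For $N\geq2$, take a path $v_0,\dots,v_{2N}$, which we call the \emph{spine}, and attach two leaves to each of $v_0$ and $v_{2N}$. Let $\Tr_N$ be this tree, regarded as a frame with the reflexive symmetric adjacency relation $E$. Its diameter is $d=2N+2$. We shall use the following properties.
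\begin{itemize}
\item Only $v_0$ and $v_{2N}$ have $|E(v)|\geq4$, and they have $|E^2(v)|=5$. So $\Tr_N\in\DD$.
\item Every spine vertex $v$ has $|E(v)|\geq3$ and $|E^2(v)|\geq5$.
\item For every vertex $v$ and every $n\leq N$, some vertex lies at distance exactly $n$ from $v$.
\end{itemize}
Take a letter $r_v$ for each vertex, and describe $\Tr_N$ in the manner of the Jankov--Fine formulae~\cite{Blackburn01}:
\[
\alpha=\bigvee_v\Bigl(r_v\land\bigwedge_{u\neq v}\neg r_u\land\bigwedge_{u\in E(v)}\Diamond r_u\land\Box\bigvee_{u\in E(v)}r_u\Bigr),\qquad\gamma=\Box^{d+3}\alpha.
\]
If each $r_v$ is true at $v$ and false elsewhere, then $\gamma$ is true throughout $\Tr_N$.

\begin{lemma}[Isolation]\label{lem.iso}
Let $\gamma$ be true at a world $x$ of a total model over $\DD$. Then the connected component of $x$ is $R^d(x)$, and $\gamma$ is true throughout it. Each world $y$ of the component satisfies exactly one letter $r_{f(y)}$, and $f$ is a bounded morphism from the component to $\Tr_N$.
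\end{lemma}

\begin{proof}
By reflexivity, $R^j(x)$ grows with $j$. The formula $\alpha$ is true on $R^{d+3}(x)$, so $f$ is defined there. It satisfies $f[R(y)]=E(f(y))$ for $y\in R^{d+2}(x)$, and hence $f[R^2(y)]=E^2(f(y))$ for $y\in R^{d+1}(x)$. We note:
\begin{quote}
$(*)$\quad If $y\in R^{d+1}(x)$, $f(y)$ is on the spine and $|R(y)|\geq4$, then $f$ is injective on $R^2(y)$.
\end{quote}
Indeed, in that case $|R^2(y)|\leq5\leq|E^2(f(y))|$.

Next, $f$ is injective on $R(y)$ for every $y\in R^d(x)$. If $f(y)$ is on the spine, then either $(*)$ applies or $|R(y)|\leq3\leq|E(f(y))|$. If $f(y)$ is a leaf, then some $y'\in R(y)$ has $f(y')\in\{v_0,v_{2N}\}$. Then $|R(y')|\geq4$, so $(*)$ applies to $y'$, and $R(y)\subseteq R^2(y')$ by symmetry.

Suppose that some world is at distance $d+1$ from $x$, along a shortest path $x=y_0,\dots,y_{d+1}$. By the injectivity just proved, consecutive vertices $f(y_i)$ are distinct and adjacent, and $f(y_{i-1})\neq f(y_{i+1})$ for $1\leq i\leq d$. In a tree such a walk is a path. Its length exceeds the diameter, which is impossible. So the component of $x$ is $R^d(x)$. As $\alpha$ is true on all of it, the remaining claims follow.\qed
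\end{proof}

In particular, for a letter $p$ different from all the $r_v$, the sequent
\begin{equation}\label{eq.hard}
\gamma,\Box^dp\seq\Box^{d+1}p
\end{equation}
is valid over $\DD$. For if $\gamma$ is true at $x$, then it is true there in a completion, and so $R^{d+1}(x)=R^d(x)$. In this sequent $p$ occurs deeper in the conclusion than in the premises. We show that a small schematic rule which produced such a gain in depth would also produce it at small depths, where it is invalid.

\begin{theorem}[No Finite Schematic Calculus]\label{th.no}
Under Semantics I, no calculus consisting of finitely many schematic rules is sound and finitely complete for $\DD$. This remains true if the calculus may also use uniform substitution, and $(EM)$ for all $n$ up to a fixed bound.
\end{theorem}

\begin{proof}
Suppose there is such a calculus. Its derivable sequents are exactly those valid over $\DD$, so every instance of each of its rules preserves validity over $\DD$. Choose $k\geq1$ that bounds the number of variables in each schematic rule, the modal depth of all schemes in these rules, and the permitted $n$ in $(EM)$. Put $N=k(k+1)$.

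Let $\dep_p(A)=\max\{n\mid(p,n)\in\occ(A)\}$, with $\max\emptyset=-\infty$, and define $\dep_p(\Gamma)$ likewise. Call $\Gamma$ \emph{realized} if it is true at some world of a total model on $\Tr_N$. Call $\Gamma\seq A$ \emph{tame} if it is valid over $\DD$ and, in case $\Gamma$ is realized, $\dep_p(A)\leq\dep_p(\Gamma)$ for every letter $p$. Sequent (\ref{eq.hard}) is valid but not tame. We therefore reach a contradiction once we show that every rule preserves tameness.

\smallskip\noindent\emph{Step 1: substitution and $(EM)$.}
If $\tau\Gamma$ is realized, then so is $\Gamma$. Also, $\dep_p(\tau A)=\max_q(\dep_q(A)+\dep_p(\tau q))$, and likewise for sets. Hence substitution preserves tameness.

Let $\Gamma,\delta B\seq\Box^nq$ be tame, with $n\leq k$. Then $\Gamma\seq\Box^nq$ is valid, by the proof of Theorem~\ref{th.soundI}. Suppose that $\Gamma$ is true at $s$ in a total model on $\Tr_N$ and $\dep_q(\Gamma)<n$. Making $q$ undefined at a vertex at distance $n$ from $s$ would refute this valid sequent. So $\Gamma\seq\Box^nq$ is tame, and so are its substitution instances.

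\smallskip\noindent\emph{Step 2: modifying an instance of a schematic rule.}
Suppose that an instance of a schematic rule has tame premises, but its conclusion $\Gamma_0\seq A_0$ is not tame. The conclusion is valid. Hence $\Gamma_0$ is true at a world $s$ of a total model $(\Tr_N,V)$, and $\dep_p(A_0)>\dep_p(\Gamma_0)$ for some letter $p$, which we now fix.

Define a substitution $\sigma$ on all letters $q$ by
\[
\sigma q=\neg\gamma\lor\bigvee\{r_v\mid V(v,q)=T\},
\]
read as $\neg\gamma$ if the set is empty. We claim:
\begin{quote}
$(\dagger)$\quad If $\sigma\Gamma$ is true at a world $x$ of a total model over $\DD$, then $\Gamma$ is realized.
\end{quote}
If $\gamma$ is true somewhere in the component of $x$, then Lemma~\ref{lem.iso} applies, and $\sigma q$ has the value $V(f(y),q)$ at each $y$ in the component. Since $f$ is a bounded morphism, $\Gamma$ is true at $f(x)$ in $(\Tr_N,V)$. Otherwise every $\sigma q$ is true throughout the component. Worlds of reflexive models in which all letters are true everywhere satisfy the same formulae, so $\Gamma$ is true in $\Tr_N$ under the constant valuation $T$. This proves $(\dagger)$.

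Let $Z_1,\dots,Z_\ell$, with $\ell\leq k$, be the variables of the rule, of either sort. Let $e_i$ be the value of $\dep_p$ on the formula or set assigned to $Z_i$. List the distinct finite values $e_i$ in increasing order. Translate them so that the least is $0$, and shorten to $k+1$ every longer gap between consecutive values. Call the resulting numbers $e_i'$, and put $e_i'=-\infty$ when $e_i=-\infty$. A difference of absolute value at most $k$ is unchanged, while a larger one keeps its sign and still exceeds $k$ in absolute value. So for $0\leq a,b\leq k$,
\begin{equation}\label{eq.compress}
e_i+a\leq e_j+b\iff e_i'+a\leq e_j'+b,\qquad\text{and}\qquad e_i'+a<N.
\end{equation}

Take a letter $z$ different from all the $r_v$. Form a new instance of the rule as follows. Replace the formula $B$ assigned to $Z_i$, or each member $B$ of the set assigned to $Z_i$, by
\[
\sigma B\land\Box^{e_i'}\delta z,
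\]
omitting the second conjunct if $e_i'=-\infty$. For each sequent $\Gamma\seq A$ of the old instance, let $\Gamma'\seq A'$ be the corresponding sequent of the new one. Then:
\begin{enumerate}
\item[(a)] $A'$ and $\sigma A$ are classically equivalent, and $\occ(A')$ consists of $\occ(\sigma A)$ and possibly some pairs $(z,m)$. The same holds for $\Gamma'$ and $\sigma\Gamma$.
\item[(b)] $\dep_z(A')\leq\dep_z(\Gamma')$ iff $\dep_p(A)\leq\dep_p(\Gamma)$. Moreover, $\dep_z(A')<N$.
\end{enumerate}
Item (a) holds because the added conjuncts are classically valid and contain only $z$. For (b), each of $\dep_p(A)$ and $\dep_p(\Gamma)$ is a maximum of terms $e_i+a$, one for each occurrence of $Z_i$ under $a$ boxes on that side of the schematic sequent. In $\{\varphi(B)\mid B\in Z_i\}$ the occurrences of $B$ count as occurrences of $Z_i$, and the whole expression is ignored if $Z_i$ is assigned the empty set. No $\sigma B$ contains $z$, so $\dep_z(A')$ and $\dep_z(\Gamma')$ are the maxima of the corresponding terms $e_i'+a$. Now (b) follows from (\ref{eq.compress}).

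\smallskip\noindent\emph{Step 3: the new premises are valid.}
Let $\Gamma\seq A$ be an old premise, and let $\Gamma'$ be true at a world $x$ of a model over $\DD$. By (a) and Lemma~\ref{lem.dec}, $\sigma\Gamma$ is true at $x$. As validity is closed under substitution, $\sigma A$ is true at $x$. By $(\dagger)$, applied to a completion, $\Gamma$ is realized. Tameness and (b) give $\dep_z(A')\leq\dep_z(\Gamma')$. Since $\Gamma'$ is defined at $x$ and the frame is reflexive, $z$ is defined throughout $R^m(x)$ for every $(z,m)\in\occ(A')$. By (a) and Lemma~\ref{lem.dec}, $A'$ is defined and true at $x$.

\smallskip\noindent\emph{Step 4: the new conclusion is invalid.}
Put $n=\dep_z(A_0')$. By (b), $\dep_z(\Gamma_0')<n<N$. Choose a vertex $t$ of $\Tr_N$ at distance $n$ from $s$. Make each $r_v$ true at $v$ and false elsewhere, and make $z$ undefined at $t$ and true elsewhere. Then each $\sigma q$ has the values that $q$ has under $V$, so $\sigma\Gamma_0$ is true at $s$. By (a) and Lemma~\ref{lem.dec}, $\Gamma_0'$ is true at $s$, whereas $A_0'$ is undefined there.

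Steps 3 and 4 contradict the fact that the rule preserves validity. Hence every rule preserves tameness, as required.\qed
\end{proof}

The situation is different on frames that are both reflexive and transitive, where all positive depths reach the same worlds. The next theorem extends the remark on S4 in~\cite{Wang22} to every normal extension of S4.

\begin{theorem}[Schematic Transfer above S4]\label{th.S4}
Let $L=\mathsf{S4}\oplus\Sigma$. Extend $\SI$ by $(Ax)$ for $\Sigma\cup\{\Box p\to p,\Box p\to\Box\Box p\}$, by the schemes $\Box A\seq A$ and $\Box A\seq\Box\Box A$, and, if $(p\to\Box p)\in L$, by the scheme $A\seq\Box A$. This system is sound and strongly (finitely) complete for a non-empty class $\CC$ iff $L$ is.
\end{theorem}

\begin{proof}
The passage from the system to $L$ is as in Theorem~\ref{th.mainI}. So let $L$ be sound and complete for $\CC$ in the relevant sense. The frames in $\CC$ are reflexive and transitive, and $R$ is the identity if $(p\to\Box p)\in L$. Soundness of the system follows.

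Let $\Gamma\vDash^\CC_\one A$. By Theorem~\ref{th.mainI} we may assume that $\Gamma$ is finite. It is non-empty, because the constant valuation $U$ leaves $A$ undefined. Call a letter of $\Gamma$ \emph{global} if it occurs under a box in $\Gamma$, or if $(p\to\Box p)\in L$. Call the other letters of $\Gamma$ \emph{local}. By (\ref{eq.out}) and the added schemes, $\Gamma\vdash\delta p$ for local $p$, and $\Gamma\vdash\Box^n\delta p$ for global $p$ and all $n$. Arguing by cases, we may assume that $\Gamma$ contains $p$ or $\neg p$ for each local $p$.

Call $B$ \emph{covered} if $\var(B)\subseteq\var(\Gamma)$ and no local letter occurs under a box in $B$. The members of $\Gamma$ are covered, and $\Gamma\vdash\delta B$ for covered $B$ by (\ref{eq.in}). We claim that if $B$ is covered and $\Gamma\vDash^\CC B$, then $\Gamma\vdash B$.

If there is no global letter, then $\Gamma$ and $B$ contain no box. As $\CC\neq\emptyset$, we get $\Gamma\vDash B$, and (\ref{eq.cl}) applies. Otherwise fix a global letter $r$, and use completeness of $L$ and (\ref{eq.boxed}) to find a finite set $\Xi$ of boxed axioms with $\Gamma\cup\Xi\vDash B$. Let $\tau$ fix the global letters, send a local letter $p$ to $\delta r$ if $p\in\Gamma$ and to $\neg\delta r$ if not, and send all other letters to $r$. At a world of a total model where $\Gamma$ is true, each covered formula $D$ has the same value as $\tau D$. So $\tau\Gamma\cup\tau\Xi\vDash\tau B$ gives $\Gamma\cup\tau\Xi\vDash B$. The members of $\tau\Xi$ are covered boxed axioms, so they follow from $\Gamma$ by (\ref{eq.ax}). Now (\ref{eq.cl}) proves the claim.

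If $\Gamma$ is true at no world of a total model over $\CC$, apply the claim to $p\land\neg p$ for some $p\in\var(\Gamma)$, and infer $A$. Otherwise let $\Gamma$ be true at $s$ in a total model over $\CC$. It suffices to show that $A$ is covered.

If there is a local letter, we may assume that $s$ has a successor $t\neq s$. Indeed, in that case $(p\to\Box p)\notin L$, so some frame in $\CC$ has a world with a proper successor. If $R(s)=\{s\}$, give all worlds of that frame the valuation of $s$; they then satisfy the same formulae as $s$.

Now make the local letters undefined outside $s$, and the letters not in $\Gamma$ undefined everywhere. Then $\Gamma$ remains true at $s$, so $A$ is defined at $s$. We have $s\in R^n(s)$ for all $n$, and, if there is a local letter, $t\in R^n(s)$ for all $n\geq1$. By Lemma~\ref{lem.dec}(1), $A$ is covered.\qed
\end{proof}

By Theorem~\ref{th.no}, reflexivity alone does not guarantee that finitely many added axiom schemes suffice. Neither does transitivity alone. Let $\WW$ be the class of transitive frames of width at most two, that is, those in which no $R(s)$ contains three distinct, pairwise unrelated worlds. Its classical logic is finitely axiomatizable~\cite{Chagrov97}.

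\begin{proposition}[Width Two]
No extension of $\SI$ by the substitution instances of finitely many sequents is sound and finitely complete for $\WW$.
\end{proposition}

\begin{proof}
Suppose that the added sequents are valid over $\WW$, and let $n\geq1$ bound their modal depth. Consider the strict partial order generated by
\[
s<a_1<\dots<a_n<x_1,\qquad a_n<x_2,\qquad s<b_1<\dots<b_n<x_3.
\]
For $i,j\in\{1,2,3\}$, let $V(x_i,p_j)$ be $T$ if $i=j$ and $F$ if not. Let all other values be $U$. Put $B_i=p_i\land\bigwedge_{j\neq i}\neg p_j\land\Box\neg\delta p_1$. The sequent
\[
\Diamond^{n+1}B_1,\ \Diamond^{n+1}B_2,\ \Diamond^{n+1}B_3\seq p_1
\]
is valid over $\WW$, since its premises require three accessible worlds without successors. It fails at $s$, since $R^{n+1}(s)=\{x_1,x_2,x_3\}$. To see that it is underivable, it suffices to show that each added sequent $\Gamma\seq A$ holds under $V^\sigma$, for every substitution $\sigma$.

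Every world other than $s$ generates a subframe in $\WW$, so only $s$ needs attention. Let $\Gamma$ be true at $s$ under $V^\sigma$. If $p$ occurs under a box in $\Gamma$, then $\sigma p$ is defined at $a_n$, because $a_n\in R^m(s)$ for $1\leq m\leq n$. So $\sigma p$ has no letter outside a box, and it has the same value at $x_1$ and $x_2$. Obtain $V'$ from $V^\sigma$ by making all other letters undefined outside $s$. Then $\Gamma$ is still true at $s$, and $V'$ agrees on $x_1$ and $x_2$. Deleting $x_2$ thus changes no value at the remaining worlds, and it leaves a frame in $\WW$. So $A$ is true at $s$ under $V'$, and by Lemma~\ref{lem.dec} also under $V^\sigma$.\qed
\end{proof}

\section{Completeness Transfer: Case II (Epistemic)}\label{sec.caseII}

Under Semantics~II, definedness does not depend on modal depth, and guarded axioms turn out to be enough. Again let $\Sigma$ be arbitrary and $L=\KK\oplus\Sigma$.

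\begin{definition}[Proof System $\SII(\Sigma)$]
This system is $\SII$ together with $(Ax)$.
\end{definition}

The next lemma says that $\vDash^\CC_\two$ is the containment companion of $\vDash^\CC$. Such companions are studied in general, and given Hilbert-style axiomatizations, by Bonzio and Pra Baldi~\cite{Bonzio18}. Their relevance to modal weak Kleene logic is pointed out in~\cite{Bonzio24}. What we add is that the rules of~\cite{Wang22} need only one further scheme for each classical axiom.

\begin{lemma}[Reduction]\label{lem.redII}
$\Gamma\vDash^\CC_\two A$ iff either $\Gamma$ is true at no world of a total model over $\CC$, or $\Gamma\vDash^\CC A$ and $\var(A)\subseteq\var(\Gamma)$.
\end{lemma}

\begin{proof}
Either alternative suffices, by Lemma~\ref{lem.dec}. Conversely, let $\Gamma\vDash^\CC_\two A$. Total models are persistent, so $\Gamma\vDash^\CC A$. If $\Gamma$ is true at $s$ in a total model over $\CC$, make the letters outside $\var(\Gamma)$ undefined everywhere. The model remains persistent and $\Gamma$ remains true at $s$. So $A$ is defined at $s$, and $\var(A)\subseteq\var(\Gamma)$.\qed
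\end{proof}

\begin{theorem}[Transfer, Semantics II]\label{th.mainII}
Let $\Sigma$ be any set of formulae and $\CC$ any non-empty class of frames. Then $\SII(\Sigma)$ is sound and strongly complete for $\CC$ iff $\KK\oplus\Sigma$ is. The same holds with finite completeness in place of strong completeness.
\end{theorem}

\begin{proof}
Soundness, and the passage from $\SII(\Sigma)$ to $L$, are proved as in Section~\ref{sec.caseI}. For completeness, write $\vdash$ for derivability in $\SII(\Sigma)$.

First, $\delta\chi\vdash\Box^j\chi$ for every instance $\chi$ of a member of $\Sigma$. For $j=0$ this is $(Ax)$. If it holds for $j$, then $(\Box I_1)$ gives $\delta\Box^j\chi,\Box\delta\chi\vdash\Box^{j+1}\chi$, and both premises follow from $\delta\chi$ by the modal axiom schemes.

Next, suppose that $\Gamma\vdash_LB$ and $\var(B)\subseteq\var(\Gamma)$. We show that $\Gamma\vdash B$. Take $\Xi$ as in (\ref{eq.boxed}). After substituting a letter of $B$ for all letters outside $\var(\Gamma)$, we may assume that $\var(\Xi)\subseteq\var(\Gamma)$. By Lemma~\ref{lem.dec}, $\Gamma\vDash_\two\delta\chi$ for each $\Box^j\chi\in\Xi$, and $\Gamma\cup\Xi\vDash_\two B$. These consequences are derivable by Theorem~\ref{th.base}. With the previous paragraph they give $\Gamma\vdash B$.

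Now let $\Gamma\vDash^\CC_\two A$. In the second alternative of Lemma~\ref{lem.redII}, completeness of $L$ lets us take $B=A$. In the first, $\Gamma$ is non-empty because $\CC$ is. We take $B=p\land\neg p$ for some $p\in\var(\Gamma)$, and infer $A$ from the contradiction.\qed
\end{proof}

Complexity, the finite model property and definability are left as future work in~\cite{Wang22}. For frame definability, and for the other two properties over Kripke complete logics, our results reduce the questions to classical ones. Items 1 and 3 below parallel results of~\cite{Badia22} for other many-valued semantics.

\begin{corollary}\label{cor}
Let $L=\KK\oplus\Sigma$ be the classical logic of a non-empty class of frames. Consider either $\SI(\Sigma)$ or $\SII(\Sigma)$, with its semantics.
\begin{enumerate}
\item Derivability of sequents and membership in $L$ are polynomial-time many-one equivalent.
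\item Every underivable sequent fails on a finite frame for $L$ iff $L$ has the finite model property.
\item Sets of sequents define the same classes of frames as sets of classical modal formulae.
\end{enumerate}
\end{corollary}

\begin{proof}
A formula $A$ is classically valid on a frame iff $\delta A\seq A$ is valid on it. Conversely, from a sequent $\Gamma\seq A$ we can compute in polynomial time a formula that is classically valid on exactly the same frames. For Semantics~I, conjoin the implications that express the conditions of Lemma~\ref{lem.redI}. For Semantics~II, take $\bigwedge\Gamma\to A$ if $\var(A)\subseteq\var(\Gamma)$, and $\bigwedge\Gamma\to p\land\neg p$ otherwise. This proves item~3, and with the transfer theorems it proves item~1. For item~2, apply the transfer theorems to the class of finite frames for $L$. This class is non-empty, since by Makinson's theorem every consistent normal modal logic has a one-point frame~\cite{Chagrov97}.\qed
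\end{proof}

\begin{remark}
The logics $\KK$ and $\mathsf{S4}$ are PSPACE-complete and $\mathsf{S5}$ is coNP-complete~\cite{Ladner77}. By Corollary~\ref{cor}, the same holds for consequence from finitely many premises in their three-valued counterparts, under both semantics.
\end{remark}

\section{Conclusions and Future Work}\label{sec.con}

Every Kripke completeness theorem for a consistent normal modal logic, weak or strong, has a counterpart under each of the two semantics of~\cite{Wang22}, with a calculus that can be read off from the classical axioms. The two semantics differ in what this calculus must contain. In the epistemic case, one schematic rule per axiom is enough. In the deontic case, schematic rules are enough above S4. In general, however, finite axiomatizability by schematic rules is lost, even for Sahlqvist logics, and the single rule $(EM)$ supplies what is missing.

We have not characterized the finitely axiomatizable logics whose deontic counterparts have a finite schematic calculus, and we do not know whether this property is decidable. It also remains to be seen whether a rule like $(EM)$ gives a transfer theorem when $U$ is designated, or when there are several infectious values.

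\end{document}
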